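# Optimal Finite-Sample Risk Certificates under Distribution Shift via Minimum Discriminating Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural model of distribution shift takes the test distribution to be the information projection of the training distribution onto a set defined by $d$ moment conditions. Sutter, Krause and Kuhn proposed to certify the test risk by projecting the empirical distribution and then robustifying, and stated that this certificate is asymptotically valid and optimal. We show that it is not valid at the stated rate. We then reverse the two operations and prove validity and optimality at every sample size $N$. For a fixed decision, the new certificate with radius $r$ fails with probability at most $N^{O(d)}e^{-rN}$. Any rule with failure probability $\beta$ undercuts it, on the same sample, with probability at most $N^{O(d)}e^{rN}\beta$. Both bounds extend to optimized decisions through a covering number. They need no compactness of the sample space, no continuity or boundedness of the features, and no overlap condition. The order $d$ of the exponent cannot be improved by any method.

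## 1 Introduction

Models are often trained on one population and deployed on another about which only a few summary statistics are known. The principle of minimum discriminating information then selects, as the test distribution, the distribution that matches these summaries and is closest to the training distribution in relative entropy. A decision maker who adopts this model needs a decision together with a *certificate*, that is, an upper confidence bound on its test risk.

Sutter, Krause and Kuhn [1] build such a certificate by distributionally robust optimization (DRO). They project the empirical distribution and maximize the risk over a relative entropy ball of radius $r$ around the projection. Their main result [1, Theorems 4.1 and 4.2] states that the certificate fails with probability $e^{-rN+o(N)}$ and is asymptotically the smallest such certificate among continuous functions of the projected data.

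The proof of the first claim applies the data-processing inequality to the projection. But the projection is not a Markov kernel, and it can magnify sampling errors without bound. The claim is in fact false. This paper replaces both theorems by stronger statements about a different certificate.

**Contributions.**

- We prove a *finite-sample out-of-sample guarantee* for the certificate that robustifies first and projects afterwards. It holds whenever the projection of the training distribution exists.
- We prove *finite-sample optimality* of this certificate against all rules, including discontinuous and randomized ones, under every distribution. This is our main result.
- We show that the polynomial factors in these two results are *unavoidable*, up to a constant factor in the exponent.
- We give a counterexample to [1, Theorem 4.1]. We also show that, on typical continuous sample spaces, *no valid predictor in the class of* [1] improves on a bound that uses only the projected moments.

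The paper is theoretical. All proofs are in Section 6.

## 2 Related work

The optimality of relative entropy balls goes back to Hoeffding [2]. Van Parys, Mohajerin Esfahani and Kuhn [3] established it for data-driven decisions without a shift. Sutter, Van Parys and Kuhn [4] extended it to continuous nonlinear costs in parametric models, and Liu, Van Parys and Lam [5] studied guarantees that are uniform over decisions. The form of our certificate is the one suggested by the principle in [4].

The closest recent work is by Salač, Kupper and Sutter [6]. They treat general large deviation models and allow the sampling law to differ from the evaluation law. They also derive finite-sample guarantees and comparisons under quantitative Laplace bounds, which they make explicit for finite alphabets and Gaussian means. Our model is nonparametric, and its risk is a nonlinear and possibly discontinuous function of the training distribution. We know of no earlier finite-sample optimality theorem that covers it.

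The projection of an empirical distribution is known as entropy balancing [7]. The recent inference results [8, 9] for this method are asymptotic. Our certificate is a profile likelihood bound in the sense of Owen [10], except that mass may be placed on unobserved points. Kitamura, Santos and Shaikh [11] prove asymptotic optimality of empirical likelihood tests and show that their error exponent is not controlled unless the model is restricted.

The proof of our guarantee reduces the problem to $d+1$ moment equations and then uses known tools. These are the duality of Honda and Takemura [12] and the mixture martingale of Agrawal, Koolen and Juneja [13], with the volume argument of Blum and Kalai [14]. For a single mean without a shift, Ming et al. [15] remove the polynomial prefactor altogether. The new technical work lies mainly in the optimality theorem, which must handle a noncompact family of exponential tilts with no bound on the features.

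## 3 Problem statement and motivating examples

Let $\Xi$ be a Borel subset of a Polish space, $\psi:\Xi\to\mathbb R^d$ a measurable map with $d\ge1$, and $E\subset\mathbb R^d$ a convex set. Put
$$\Pi=\{\mathbb Q\in\mathcal P(\Xi):\ \mathbb E_{\mathbb Q}\|\psi\|<\infty,\ \mathbb E_{\mathbb Q}[\psi]\in E\}.$$

**Definition 3.1 (Information projection).** Let $\mathcal P_f$ be the set of all $\mathbb P$ for which $\min_{\mathbb Q\in\Pi}\mathsf D(\mathbb Q\|\mathbb P)$ is finite and attained, where $\mathsf D$ is the relative entropy. The unique minimizer $\mathbb P^f$ is the I-projection of $\mathbb P$.

Each decision $\theta\in\Theta$ has a bounded measurable loss $L(\theta,\cdot)$ and a risk $R(\theta,\mathbb Q)=\mathbb E_{\mathbb Q}[L(\theta,\xi)]$. We equip $\Theta$ with the pseudometric $\sup_\xi|L(\theta,\xi)-L(\theta',\xi)|$ and write $\mathcal N(\varepsilon)$ for the smallest size of an $\varepsilon$-net in $\Theta$. In particular, $\mathcal N(0)\le|\Theta|$. We observe $N$ independent samples from $\mathbb P$, with empirical distribution $\widehat{\mathbb P}_N$, and wish to minimize the test risk $R(\theta,\mathbb P^f)$.

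**Definition 3.2 (Rules).** A rule is a measurable function $(\widehat\theta_N,\widehat J_N)$ of the sample and of an independent random seed. It has *level* $\beta$ if
$$\mathbb P^N\big(R(\widehat\theta_N,\mathbb P^f)>\widehat J_N\big)\le\beta\qquad\forall\,\mathbb P\in\mathcal P_f .$$
A sequence of rules is *admissible at rate $r$* if this probability is at most $e^{-rN+o(N)}$ for each fixed $\mathbb P\in\mathcal P_f$.

The seed is suppressed in the notation. If an event is not known to be measurable, a bound on its probability is asserted for all its measurable subsets.

**Example 3.1 (Off-policy evaluation).** Let $\xi$ consist of a state, an action and a cost. Let $\mu_{\mathsf b}$ and $\mu_{\mathsf e}$ be mutually absolutely continuous occupation measures of a behavioral and an evaluation policy, with $\mathsf D(\mu_{\mathsf e}\|\mu_{\mathsf b})<\infty$. The change of policy is an I-projection with $d=1$, $\psi=\log(\mathrm d\mu_{\mathsf e}/\mathrm d\mu_{\mathsf b})$ and $E=\{\mathsf D(\mu_{\mathsf e}\|\mu_{\mathsf b})\}$ [1, Proposition 3.2]. On a continuous state space, this feature need not be continuous.

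The predictor proposed in [1] is
$$R^\star(\theta,\widehat{\mathbb P}^f_N)=\sup\{R(\theta,\mathbb Q):\ \mathbb Q\in\Pi,\ \mathsf D(\widehat{\mathbb P}^f_N\|\mathbb Q)\le r\}.$$
According to [1, Theorem 4.1], $R^\star+\varepsilon$ is admissible at rate $r$ for every $\varepsilon>0$. The hypotheses, besides compactness and continuity, are that $0\in\operatorname{int}E$ and that $z^\top\psi$ takes a positive value for every $z\ne0$. The next example satisfies all of them.

**Example 3.2 (A rare subgroup).** Let $\Xi=\{1,2,3\}$, $\psi=(1,1,-1)$ and $E=[-\frac12,\frac12]$, and take a single decision with loss $L=(1,0,0)$. Then $\Pi=\{\mathbb Q:\frac14\le\mathbb Q(\{1,2\})\le\frac34\}$. For $\mathbb P=(\frac p2,\frac p2,1-p)$ with $0<p<\frac14$, we have $\mathbb P^f=(\frac18,\frac18,\frac34)$, so the test risk is $\frac18$.

Let $N\ge4$, and suppose that one sample equals $2$ and all others equal $3$. Then $\widehat{\mathbb P}_N^f=(0,\frac14,\frac34)$. Every $\mathbb Q$ in the ball has $\mathbb Q(\{2,3\})\ge e^{-r}$, so $R^\star\le1-e^{-r}$. For $r=0.1$ this gives $R^\star+0.02<\frac18$. The event has probability $N\frac p2(1-p)^{N-1}$, whose decay rate $-\log(1-p)$ tends to zero with $p$. Hence $R^\star+0.02$ is not admissible at any positive rate.

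In this example the projection turns a single observation into a quarter of the data, and the ball then treats that weight as evidence. We therefore place the ball around the unprojected data and define
$$R^\circ_r(\theta,\mathbb P')=\sup\{R(\theta,\mathbb S^f):\ \mathbb S\in\mathcal P_f,\ \mathsf D(\mathbb P'\|\mathbb S)\le r\},\qquad J_r(\mathbb P')=\inf_{\theta\in\Theta}R^\circ_r(\theta,\mathbb P'),\tag{3.1}$$
with $\sup\emptyset=-\infty$.

**Main results.** We establish three properties of the certificate $J_r(\widehat{\mathbb P}_N)$.

1. *Out-of-sample guarantee.* It is valid at every sample size (Theorem 4.1).
2. *Statistical efficiency.* No valid rule undercuts it, up to a logarithmic change of the radius that is unavoidable (Theorems 4.2 and 4.3).
3. *Computation.* Under regularity conditions, $R^\circ_r$ is the supremum of a $d$-parameter family of convex programs (Proposition 5.1).

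## 4 Statistical guarantees

The first two theorems need no assumptions beyond those of Section 3. Define
$$C_N=\binom{N+d+1}{d+1},\qquad C_N'=\big((d+2)(r+2)N\big)^{20(d+1)}.$$

**Theorem 4.1 (Out-of-sample guarantee).** *For all $\mathbb P\in\mathcal P_f$, $N\ge1$, $r>0$ and $\varepsilon\ge0$,*
$$\mathbb P^N\Big(\exists\,\theta\in\Theta:\ R(\theta,\mathbb P^f)>R^\circ_r(\theta,\widehat{\mathbb P}_N)+2\varepsilon\Big)\le\mathcal N(\varepsilon)\,C_N\,e^{-rN}.$$
*With the radii $r_N=\frac1N\log(\mathcal N(\varepsilon)C_N/\beta)$, the probability that this event occurs for some $N$ is at most $\beta$.*

The bound does not depend on $\Xi$, on $\psi$, or on the size of the density $\mathrm d\mathbb P^f/\mathrm d\mathbb P$. For infinite $\Theta$, the margin $\varepsilon$ cannot in general be dropped, even without a shift [5].

**Theorem 4.2 (Statistical efficiency).** *Let $N\ge1$ and let $(\widehat\theta_N,\widehat J_N)$ be any rule of level $\beta$. For all $\mathbb P\in\mathcal P(\Xi)$, $r>0$ and $\varepsilon\ge0$ with $\mathcal N(\varepsilon)<\infty$,*
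$$\mathbb P^N\Big(\widehat J_N+\varepsilon<J_r(\widehat{\mathbb P}_N)\Big)\le\mathcal N(\varepsilon)\,C'_N\,e^{rN}\beta .$$

The competing rule may be tailored to $\mathbb P$, and it is compared with (3.1) on the same sample.

To combine the two theorems, suppose that $\Theta\subset\mathbb R^n$ is bounded and that $L$ is Lipschitz in $\theta$, uniformly in $\xi$. Fix $r>0$ and $\gamma\in(0,1)$, and take $\varepsilon=1/N$. Then there is
$$\delta_N=O\!\left(\frac{(d+n)\log N+\log(1/\gamma)}{N}\right)$$
with two properties. The certificate $J_{r+\delta_N}(\widehat{\mathbb P}_N)+2/N$ has level $e^{-rN}$. If $\delta_N<r$, every certificate of that level is at least $J_{r-\delta_N}(\widehat{\mathbb P}_N)-1/N$ with probability at least $1-\gamma$.

Theorem 4.2 is informative once $\beta$ is polynomially small in $N$. This includes the exponential regime of [1], but not a fixed confidence level. We have not optimized the constant $20$. However, the next theorem shows that the order $\log(C_NC_N')\asymp d\log N$ is optimal for $d\ge3$.

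**Theorem 4.3 (The polynomial factors are necessary).** *Let $d\ge1$ and $0<r<\log(d+1)$. There are an instance with $|\Xi|=d+1$ and $|\Theta|=1$ and a constant $c>0$ such that the following holds for all large $N$ and all $C,C'\ge1$. Suppose that a rule $J_N$ has level $Ce^{-rN}$ and satisfies*
$$\mathbb P^N(\widehat J_N<J_N)\le C'e^{rN}\beta$$
*for all $\mathbb P\in\mathcal P_f$, all $\beta$ and all rules $\widehat J_N$ of level $\beta$. Then $CC'\ge cN^{d/2-1}$.*

The competitors in [1] need only be admissible, so their error bounds need not be uniform in $\mathbb P$. To cover them, we adopt the topological setting used there.

**Assumption 4.1.** The sets $\Xi$, $\Theta$ and $E$ are nonempty compact subsets of Euclidean spaces, and $\psi$ and $L$ are continuous.

Let $\sigma_E$ be the support function of $E$ and define
$$\kappa(\mathbb P)=\min_{\|u\|_\infty=1}\mathbb E_{\mathbb P}\big[(\sigma_E(u)-u^\top\psi)_+\big].$$
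The inequality $\kappa(\mathbb P)>0$ is a Slater condition. It holds, for example, if some $\mathbb Q\ll\mathbb P$ has $\mathbb E_{\mathbb Q}[\psi]\in\operatorname{int}E$.

**Corollary 4.1 (Asymptotic optimality).** *Let Assumption 4.1 hold and let $r>0$. Choose $\varepsilon_N\downarrow0$ with $\log\mathcal N(\varepsilon_N)=o(N)$, and put $r_N=r+\frac1N\log(\mathcal N(\varepsilon_N)C_N)$. Then any minimizer of $R^\circ_{r_N}(\cdot,\widehat{\mathbb P}_N)$, with the certificate $J^\circ_N=J_{r_N}(\widehat{\mathbb P}_N)+2\varepsilon_N$, has level $e^{-rN}$ for every $N$. If $\kappa(\mathbb P)>0$, every sequence of rules that is admissible at rate $r$ satisfies*
$$\limsup_{N\to\infty}J^\circ_N\le J_r(\mathbb P)\le\liminf_{N\to\infty}\widehat J_N\qquad\mathbb P^\infty\text{-a.s.}$$

One might hope to repair $R^\star$ by enlarging its ball or changing its shape. The last result of this section shows that any such repair discards nearly all the information in the data.

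**Proposition 4.1 (The projected sample is insufficient).** *Let Assumption 4.1 hold and let $\widehat R:\Theta\times\Pi\to\mathbb R$ be continuous. Suppose that a sequence of rules is admissible at some rate $r>0$ and has $\widehat J_N=\min_\theta\widehat R(\theta,\widehat{\mathbb P}_N^f)$ whenever $\widehat{\mathbb P}_N\in\mathcal P_f$.*

*Let $\mathbb Q\in\Pi$ have its mean $m=\mathbb E_{\mathbb Q}[\psi]$ in the interior of $\operatorname{conv}\psi(\Xi)$. Suppose that $z^\top m=\sigma_E(z)$ for some $z$ such that $\arg\max_\Xi z^\top\psi$ is nowhere dense in $\Xi$. Then*
$$\min_{\theta\in\Theta}\widehat R(\theta,\mathbb Q)\ \ge\ \min_{\theta\in\Theta}\max\{R(\theta,\mathbb Q'):\ \mathbb E_{\mathbb Q'}[\psi]=m\}.$$

The right-hand side depends on $\mathbb Q$ only through $m$, and it does not improve as $r\downarrow0$. The hypotheses hold for $\mathbb Q=\mathbb P^f$ if, for instance, $\Xi$ is a convex body whose interior meets $E$, $\psi(\xi)=\xi$, and $\mathbb P\notin\Pi$ has full support. In contrast, $J_r(\mathbb P)$ tends to the optimal test risk as $r\downarrow0$ whenever $\kappa(\mathbb P)>0$, by (6.5) below.

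## 5 Computation

Let Assumption 4.1 hold, let $\mathbb P'$ have finite support, and put $\bar\psi=\mathbb E_{\mathbb P'}[\psi]$. For $z\in\mathbb R^d$ define
$$R_{r,z}(\theta,\mathbb P')=\sup_{\mathbb Q\in\Pi}\Big\{R(\theta,\mathbb Q):\ z^\top\mathbb E_{\mathbb Q}[\psi]=\sigma_E(z),\ \ \mathbb E_{\mathbb Q}\big[e^{z^\top(\psi-\bar\psi)}\big]\le e^{r-\mathsf D(\mathbb P'\|\mathbb Q)}\Big\}.$$
This is a convex program in $\mathbb Q$, because $e^{-\mathsf D(\mathbb P'\|\mathbb Q)}$ is a multiple of a weighted geometric mean of point masses of $\mathbb Q$. It is finite-dimensional when $\Xi$ is finite.

**Proposition 5.1 (Representation of $R_r^\circ$).** *Suppose that $\kappa(\mathbb P')>0$ and put $\zeta=(r+\log2)/\kappa(\mathbb P')$. Then*
$$R^\circ_r(\theta,\mathbb P')=\sup_{\|z\|_\infty\le\zeta}R_{r,z}(\theta,\mathbb P').$$
*If $E$ is a box, $\Delta=\max_\Xi\|\psi-\bar\psi\|_1$ and $h>0$, then*
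$$R^\circ_r(\theta,\mathbb P')\le\max_{z\in h\mathbb Z^d,\ \|z\|_\infty\le\zeta}R_{r+h\Delta,z}(\theta,\mathbb P')\le R^\circ_{r+h\Delta}(\theta,\mathbb P').$$

With $h\Delta=1/N$, the grid maximum may replace $R^\circ_r$ in Theorems 4.1 and 4.2 at the cost of changing $r$ by $1/N$. It requires at most $(2\zeta\Delta N+1)^d$ convex programs, and it is convex in $\theta$ whenever $L$ is. The method is therefore suited to a small number of moments. We do not obtain an algorithm whose cost is polynomial in $d$.

## 6 Appendix

We write $\mathbb S(y)$ for $\mathbb S(\{y\})$.

### 6.1 Auxiliary results for Section 4

For $m\in\mathbb R^d$ and a possibly empty orthonormal list $a_1,\dots,a_j$, let
$$A=\{u:\ a_i^\top(u-m)=0\text{ for all }i\},\qquad H=\{u\notin A:\ \text{the first nonzero }a_i^\top(u-m)\text{ is positive}\}.$$
The exponential form of I-projections is due to Csiszár [16]; see also [17]. We need a version that also identifies other distributions whose projection has the same weights.

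**Lemma 6.1.** *Let $\mathbb P\in\mathcal P_f$ and $m=\mathbb E_{\mathbb P^f}[\psi]$. There are sets $A,H$ as above and $z\in\mathbb R^d$ such that $w=\mathbf 1_{\{\psi\in A\}}e^{-z^\top\psi}$ has the following properties.*

1. *$\mathbb P(\psi\in A\cup H)=1$, $0<\mathbb E_{\mathbb P}[w]<\infty$ and $\mathrm d\mathbb P^f/\mathrm d\mathbb P=w/\mathbb E_{\mathbb P}[w]$.*
2. *If $\mathbb S(\psi\in A\cup H)=1$, $0<\mathbb E_{\mathbb S}[w]<\infty$ and $\mathbb E_{\mathbb S}[w(\psi-m)]=0$, then $\mathbb S\in\mathcal P_f$ and $\mathrm d\mathbb S^f/\mathrm d\mathbb S=w/\mathbb E_{\mathbb S}[w]$.*

*Proof.* Call a list *reducing* if $\mathbb P(\psi\in A\cup H)=1$ and every $\mathbb Q\in\Pi$ with $\mathbb Q(\psi\in A\cup H)=1$ satisfies $\mathbb Q(\psi\in A)=1$. The empty list is reducing. Take a reducing list of maximal length. Then $\mathbb P^f(\psi\in A)=1$.

Let $\mathcal Q$ consist of all $\mathbb Q$ with $\mathsf D(\mathbb Q\|\mathbb P)<\infty$, $\mathbb Q(\psi\in A)=1$ and $\mathbb E_{\mathbb Q}\|\psi\|<\infty$. In the vector space $(A-m)\times\mathbb R$, consider the convex sets
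$$K_1=\{(\mathbb E_{\mathbb Q}[\psi]-m,\,t):\ \mathbb Q\in\mathcal Q,\ t\ge\mathsf D(\mathbb Q\|\mathbb P)-\mathsf D(\mathbb P^f\|\mathbb P)\},\qquad K_2=((E\cap A)-m)\times(-\infty,0).$$
They are disjoint by the optimality of $\mathbb P^f$. The origin lies in $K_1$ and in the closure of $K_2$. Hence some nonzero $(z,\tau)\in(A-m)\times\mathbb R$ is nonnegative on $K_1$ and nonpositive on $K_2$. It follows that $\tau\ge0$ and
$$z^\top(u-m)\le0\qquad\forall\,u\in E\cap A.\tag{6.1}$$

Suppose that $\tau=0$, so that $z\neq0$. The set $\{\psi\in A,\ z^\top(\psi-m)<0\}$ is then $\mathbb P$-null. Otherwise, conditioning $\mathbb P$ on a part of it where $\psi$ is bounded would violate nonnegativity on $K_1$. Moreover, by (6.1), any $\mathbb Q\in\Pi$ carried by $\{\psi\in A,\ z^\top(\psi-m)\ge0\}$ has $z^\top(\psi-m)=0$ almost surely. Appending $z/\|z\|_2$ thus gives a longer reducing list, a contradiction.

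We may therefore take $\tau=1$, which gives
$$\mathsf D(\mathbb Q\|\mathbb P)+z^\top\mathbb E_{\mathbb Q}[\psi]\ge c:=\mathsf D(\mathbb P^f\|\mathbb P)+z^\top m\qquad\forall\,\mathbb Q\in\mathcal Q.$$
For $\mathbb Q\propto w\mathbf 1_{\{\|\psi\|\le t\}}\mathbb P$, the left-hand side equals $-\log\mathbb E_{\mathbb P}[w\mathbf 1_{\{\|\psi\|\le t\}}]$. Letting $t\to\infty$ yields $0<\mathbb E_{\mathbb P}[w]\le e^{-c}$. Consequently
$$\mathsf D\big(\mathbb P^f\,\big\|\,w\mathbb P/\mathbb E_{\mathbb P}[w]\big)=c+\log\mathbb E_{\mathbb P}[w]\le0,$$
which proves the first assertion.

For the second, note that $\mathbb S^w=w\mathbb S/\mathbb E_{\mathbb S}[w]$ has feature mean $m$ and so lies in $\Pi$. Any $\mathbb Q\in\Pi$ with $\mathbb Q\ll\mathbb S$ is carried by $\{\psi\in A\}$, because the list is reducing. By (6.1),
$$\mathsf D(\mathbb Q\|\mathbb S)=\mathsf D(\mathbb Q\|\mathbb S^w)-z^\top\mathbb E_{\mathbb Q}[\psi]-\log\mathbb E_{\mathbb S}[w]\ge\mathsf D(\mathbb Q\|\mathbb S^w)+\mathsf D(\mathbb S^w\|\mathbb S).$$
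The last term is finite, so $\mathbb S^f=\mathbb S^w$. ∎

Fix $\theta$ and $\mathbb P\in\mathcal P_f$, and define
$$v=R(\theta,\mathbb P^f),\qquad g=w\cdot(\psi-m,\ L(\theta,\cdot)-v).$$
Then $g$ takes values in $\mathbb R^{d+1}$ and $\mathbb E_{\mathbb P}[g]=0$. Let $V$ be the smallest linear subspace with $\mathbb P(g\in V)=1$, and put
$$\Xi_{\mathbb P}=\{\psi\in A\cup H,\ g\in V\},\qquad\Lambda=\{\lambda\in V:\ 1+\lambda^\top g\ge0\text{ on }\Xi_{\mathbb P}\}.$$
The origin is interior to $\operatorname{conv}g(\Xi_{\mathbb P})$ relative to $V$. Otherwise, some nonzero $\lambda\in V$ would satisfy $\lambda^\top g\ge0$ on $\Xi_{\mathbb P}$, hence $\lambda^\top g=0$ almost surely, contradicting the minimality of $V$. Thus $\Lambda$ is compact and convex, and it contains $0$.

The next lemma adapts the duality of [12, 13].

**Lemma 6.2.** *Let $\mathbb U$ have finite support in $\Xi_{\mathbb P}$, let $\lambda$ maximize $\mathbb E_{\mathbb U}[\log(1+\lambda^\top g)]$ over $\Lambda$, and put $\ell=1+\lambda^\top g$. Then $\ell(y)\ge\mathbb U(y)$ on the support of $\mathbb U$. For every $\eta>0$ there is $\mathbb S\in\mathcal P_f$ with*
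$$R(\theta,\mathbb S^f)=v\qquad\text{and}\qquad\mathbb S(y)\ge\frac{\mathbb U(y)}{(1+\eta)\,\ell(y)}\quad\forall\,y\in\operatorname{supp}\mathbb U.$$

*Proof.* The maximum is attained and nonnegative, so $\ell>0$ on the support of $\mathbb U$. Define the measure $\mu=\mathbb U/\ell$, the vector $b=\int g\,\mathrm d\mu$ and the number $\rho=\lambda^\top b$. First-order optimality gives $\rho=\max_{\lambda'\in\Lambda}\lambda'^\top b\ge0$. Since $\int\ell\,\mathrm d\mu=1$, we have $\mu(\Xi)=1-\rho\le1$. This proves the first claim.

Put $\rho'=\rho+\eta/2$. We show that $-b/\rho'\in\operatorname{conv}g(\Xi_{\mathbb P})$. If not, some nonzero $\lambda'\in V$ satisfies $\lambda'^\top g\ge-\lambda'^\top b/\rho'$ on $\Xi_{\mathbb P}$. The right-hand side is negative because the origin is interior, so we may scale it to $-1$. Then $\lambda'\in\Lambda$ and $\lambda'^\top b=\rho'>\rho$, a contradiction.

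Hence there is a finitely supported probability measure $\nu$ on $\Xi_{\mathbb P}$ with $\int g\,\mathrm d\nu=-b/\rho'$. The probability measure
$$\mathbb S=\frac{\mu+\rho'\nu+(\eta/2)\,\mathbb P}{1+\eta}$$
is carried by $\Xi_{\mathbb P}$ and satisfies $\mathbb E_{\mathbb S}[g]=0$ and $0<\mathbb E_{\mathbb S}[w]<\infty$. Lemma 6.1 gives $\mathbb S\in\mathcal P_f$ and $R(\theta,\mathbb S^f)=v$. ∎

The third lemma counts the functions $\ell$ on a finite set, up to a small relative error and with no bound on $z$ or $\psi$. It selects a basis of maximal volume, as in the construction of barycentric spanners [18]. It also uses the standard cell count for hyperplane arrangements: $q$ linear inequalities in $p$ real variables have at most $\sum_{i\le p}\binom qi\le(q+1)^p$ patterns of truth values.

**Lemma 6.3.** *Let $|\mathcal Y|\le M$, $\psi:\mathcal Y\to\mathbb R^d$, $\phi:\mathcal Y\to\mathbb R^k\setminus\{0\}$, $\delta\in(0,1]$ and $\Gamma\ge1$. Consider all pairs $(F,h)$ of the form*
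$$F=\{y\in\mathcal Y:\phi(y)\in W\},\qquad h(y)=e^{-z^\top\psi(y)}\,a^\top\phi(y)\quad(y\in F),$$
*where $W$ is a linear subspace, $z\in\mathbb R^d$ and $a\in\mathbb R^k$. These pairs can be partitioned into at most*
$$(3M+1)^k\,\big(Mk(G+1)+1\big)^{k+d},\qquad G=\left\lceil\frac{\log(k\Gamma/\delta)}{\log(1+\delta/k)}\right\rceil,$$
*classes with the following property. Two pairs $(F,h)$ and $(F',h')$ in one class have $F=F'$, and*
$$|h'(y)-h(y)|\le\delta\max\{1,|h(y)|\}\qquad\text{whenever }|h(y)|\le\Gamma.$$

*Proof.* For a subset $B\subset F$ that indexes a basis of $\operatorname{span}\phi(F)$, write $\phi(y)=\sum_{b\in B}\gamma_{yb}\phi(b)$. We first choose $B$ so that
$$|\gamma_{yb}|\,|a^\top\phi(b)|\le|a^\top\phi(y)|\qquad\forall\,y\in F,\ b\in B.\tag{6.2}$$
For $t>0$, maximize $|\det(\phi(b))_{b\in B}|\big/\prod_{b\in B}(|a^\top\phi(b)|+t)$ over such $B$, with determinants taken in the span. Replacing $b$ by $y$ multiplies the determinant by $\gamma_{yb}$. A maximizer therefore satisfies
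$$|\gamma_{yb}|\,(|a^\top\phi(b)|+t)\le|a^\top\phi(y)|+t.$$
Some $B$ is a maximizer along a sequence $t\downarrow0$, and this $B$ satisfies (6.2).

Now $h(y)=\sum_{b\in B}h_{yb}$, where $h_{yb}=\gamma_{yb}\,a^\top\phi(b)\,e^{-z^\top\psi(y)}$. By (6.2), $|h_{yb}|\le|h(y)|$. Let $\tau_j=(\delta/k)(1+\delta/k)^j$ for $0\le j\le G$, so that $\tau_G\ge\Gamma$. We classify a pair by

- the set $B$ and the signs of $a^\top\phi(b)$ for $b\in B$;
- the truth values of all inequalities $|h_{yb}|\le\tau_j$.

The first item takes at most $(3M+1)^k$ values. It determines $F=\{y:\phi(y)\in\operatorname{span}\phi(B)\}$, the coefficients $\gamma_{yb}$ and the signs of all $h_{yb}$. For nonzero $h_{yb}$, the inequalities in the second item read
$$\log|\gamma_{yb}|+\log|a^\top\phi(b)|-z^\top\psi(y)\le\log\tau_j.$$
There are at most $Mk(G+1)$ of them, and they are linear in the at most $k+d$ variables $\log|a^\top\phi(b)|$ and $z$. This gives the stated count.

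Take two pairs in one class and a point with $|h(y)|\le\Gamma$. The terms $h_{yb}$ and $h'_{yb}$ have the same sign. Their absolute values lie either both in $[0,\tau_0]$ or both in one interval $(\tau_{j-1},\tau_j]$. They therefore differ by at most $(\delta/k)\max\{1,|h(y)|\}$. Summing over $b$ completes the proof. ∎

**Lemma 6.4.** *Let Assumption 4.1 hold.*

1. *If $\mathbb Q\in\Pi$, $z^\top\mathbb E_{\mathbb Q}[\psi]=\sigma_E(z)$ and $\mathbb P\propto e^{z^\top\psi}\mathbb Q$, then $\mathbb P^f=\mathbb Q$.*
2. *Every $\mathbb P$ with $\kappa(\mathbb P)>0$ has this form, with $\mathbb E_{\mathbb P}[e^{\sigma_E(z)-z^\top\psi}]\le1$.*
3. *The set $\{\kappa>0\}$ is weakly open, and $\mathbb P\mapsto\mathbb P^f$ is weakly continuous on it. If $\kappa(\mathbb P)>0$ and $\mathbb P\ll\mathbb S$, then $\kappa(\mathbb S)>0$.*

*Proof.* For $\mathbb Q'\in\Pi$ we have $z^\top\mathbb E_{\mathbb Q'}[\psi]\le z^\top\mathbb E_{\mathbb Q}[\psi]$. Hence $\mathsf D(\mathbb Q'\|\mathbb P)\ge\mathsf D(\mathbb Q'\|\mathbb Q)+\mathsf D(\mathbb Q\|\mathbb P)$, which proves the first assertion.

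The function $\Phi(z)=\mathbb E_{\mathbb P}[e^{\sigma_E(z)-z^\top\psi}]$ satisfies $\Phi(0)=1$ and $\Phi(z)\ge\kappa(\mathbb P)\|z\|_\infty$. It thus has a minimizer with $\Phi(z)\le1$ and $\|z\|_\infty\le1/\kappa(\mathbb P)$. By the optimality condition for $\log\Phi$, the distribution $\mathbb Q\propto e^{-z^\top\psi}\mathbb P$ has its feature mean in $\partial\sigma_E(z)=\{u\in E:z^\top u=\sigma_E(z)\}$. This proves the second assertion.

The function $\kappa$ is weakly continuous, since its integrand is jointly continuous on a compact set. If $\mathbb P_j\to\mathbb P$ and $\kappa(\mathbb P)>0$, the corresponding minimizers $z_j$ are eventually bounded. Along any subsequence on which they converge, the tilts converge weakly and the conditions of the first assertion pass to the limit. Hence $\mathbb P_j^f\to\mathbb P^f$.

Finally, $\kappa(\mathbb P)>0$ holds exactly when $\mathbb P(u^\top\psi<\sigma_E(u))>0$ for all $u\ne0$. This property passes to every $\mathbb S\gg\mathbb P$. ∎

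### 6.2 Proofs of Section 4

**Proof of Theorem 4.1.** Fix $\theta$ and use the objects defined before Lemma 6.2. Almost surely, all samples $\xi_i$ lie in $\Xi_{\mathbb P}$. Put
$$K_N=\max_{\lambda\in\Lambda}\frac1N\sum_{i=1}^N\log(1+\lambda^\top g(\xi_i)).$$
For every $\eta>0$, Lemma 6.2 with $\mathbb U=\widehat{\mathbb P}_N$ gives $\mathbb S\in\mathcal P_f$ with $R(\theta,\mathbb S^f)=v$ and $\mathsf D(\widehat{\mathbb P}_N\|\mathbb S)\le K_N+\log(1+\eta)$. Therefore $v>R^\circ_r(\theta,\widehat{\mathbb P}_N)$ implies $K_N\ge r$.

Let $\pi$ be the uniform distribution on $\Lambda$ in its affine hull, whose dimension is $p\le d+1$. Since $\mathbb E_{\mathbb P}[g]=0$, the process
$$W_N=\int_\Lambda\prod_{i=1}^N(1+\lambda^\top g(\xi_i))\,\pi(\mathrm d\lambda)$$
is a nonnegative martingale with mean one. Let $\lambda^*$ attain $K_N$. The set $(1-t)\lambda^*+t\Lambda$ has $\pi$-measure $t^p$, and the product is at least $(1-t)^Ne^{NK_N}$ on it. For $p\ge1$ this gives
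$$W_N\ge e^{NK_N}\int_0^1(1-t)^Npt^{p-1}\,\mathrm dt=e^{NK_N}\Big/\binom{N+p}{p}\ge e^{NK_N}/C_N,$$
and the final bound is trivial for $p=0$. The inequalities of Markov and Ville now give the two claims for the fixed decision.

Take a union bound over an $\varepsilon$-net. Moving from $\theta$ to its net point changes each of $R$ and $R^\circ_r$ by at most $\varepsilon$, which completes the proof. ∎

**Proof of Theorem 4.2.** We first reduce to a distribution on $N^2$ points. We then show that polynomially many alternative distributions suffice to witness the value of (3.1) on all samples.

*Step 1: reduction to finite support.* We use a ghost sample in the manner of [19]. Put $M=N^2$. Draw $Y_1,\dots,Y_M$ independently from $\mathbb P$ and let $\mathbb U_Y$ be their empirical distribution. Then draw $N$ indices independently and uniformly from $\{1,\dots,M\}$.

The indices are distinct with probability at least $1-\binom N2/M\ge\frac12$. Conditionally on this event, the selected points have law $\mathbb P^N$. Hence
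$$\mathbb P^N(\mathcal G)\le2\,\mathbb E[\mathbb U_Y^N(\mathcal G)]$$
for every measurable event $\mathcal G$. It suffices to prove half the claimed bound under a distribution $\mathbb U$ with support $\mathcal Y$, where $|\mathcal Y|\le M$ and $\mathbb U(y)\ge1/M$ on $\mathcal Y$.

*Step 2: reduction to one decision.* For $\theta$ in an $\varepsilon$-net, let $T_\theta=\widehat J_N+\varepsilon$ if $\widehat\theta_N$ is within distance $\varepsilon$ of $\theta$, and let $T_\theta=+\infty$ otherwise. Since the rule has level $\beta$,
$$\mathbb S^N\big(T_\theta<R(\theta,\mathbb S^f)\big)\le\beta\qquad\forall\,\mathbb S\in\mathcal P_f.\tag{6.3}$$
The event in the theorem implies that $T_\theta<R^\circ_r(\theta,\widehat{\mathbb P}_N)$ for some net point. We fix a net point $\theta$.

For each $x\in\mathcal Y^N$, with empirical distribution $\widehat{\mathbb P}_x$, choose any $\mathbb P_x\in\mathcal P_f$ with $\mathsf D(\widehat{\mathbb P}_x\|\mathbb P_x)\le r$, and put $v_x=R(\theta,\mathbb P_x^f)$. Samples with no such $\mathbb P_x$ have $R^\circ_r=-\infty$ and can be ignored. As $\mathcal Y^N$ is finite, we may let every $v_x$ increase to $R_r^\circ(\theta,\widehat{\mathbb P}_x)$ at the end. It thus suffices to show that, for every choice of the $\mathbb P_x$,
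$$\mathbb U^N\big(T_\theta(x)<v_x\big)\le\tfrac12C_N'e^{rN}\beta.$$

*Step 3: one alternative for each sample.* Apply the construction of Section 6.1 to $\mathbb P_x$, and mark the resulting objects by the subscript $x$. Every $x_i$ is an atom of $\mathbb P_x$ and therefore lies in $\mathcal Y_x=\mathcal Y\cap\Xi_{\mathbb P_x}$.

Apply Lemma 6.2 to $\mathbb U(\cdot\mid\mathcal Y_x)$ with $\eta=1/N$. We obtain $\ell_x=1+\lambda_x^\top g_x$ and $\mathbb S_x\in\mathcal P_f$ with
$$R(\theta,\mathbb S_x^f)=v_x,\qquad\ell_x(y)\ge\frac1M,\qquad\mathbb S_x(y)\ge\frac{\mathbb U(y)}{(1+1/N)\,\ell_x(y)}\qquad\forall\,y\in\mathcal Y_x.\tag{6.4}$$
Under $\mathbb P_x$, the function $\ell_x$ is almost surely nonnegative and has mean one. Jensen's inequality gives
$$\frac1N\sum_{i=1}^N\log\ell_x(x_i)-\mathsf D(\widehat{\mathbb P}_x\|\mathbb P_x)=\sum_y\widehat{\mathbb P}_x(y)\log\frac{\ell_x(y)\mathbb P_x(y)}{\widehat{\mathbb P}_x(y)}\le\log\mathbb E_{\mathbb P_x}[\ell_x]=0.$$
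Thus $\prod_i\ell_x(x_i)\le e^{rN}$. By (6.4), each factor is at most $\Gamma:=e^{rN}M^{N-1}$.

*Step 4: grouping the samples.* Put $\phi=(1,\psi,L(\theta,\cdot))$ and $k=d+2$. The set $\mathcal Y_x$ is the disjoint union of
$$O_x=\{y\in\mathcal Y:\psi(y)\in H_x\}\quad\text{and}\quad F_x=\{y\in\mathcal Y:\psi(y)\in A_x,\ (\psi(y)-m_x,\,L(\theta,y)-v_x)\in V_x\}.$$

On $O_x$ we have $\ell_x=1$. If $a_1,\dots,a_j$ is the list defining $H_x$, then
$$O_x=\Big\{y\in\mathcal Y:\ \sum_it^ia_i^\top(\psi(y)-m_x)>0\Big\}$$
for all small $t>0$. So $O_x$ is cut out by an affine function of $\psi$, and it takes at most $(M+1)^{d+1}$ values.

The conditions defining $F_x$ say that $\phi(y)$ lies in a linear subspace. On $F_x$, the function $\ell_x-1$ is $e^{-z_x^\top\psi}$ times a linear function of $\phi$. Hence Lemma 6.3 applies to the pair $(F_x,\ell_x-1)$, and we use it with $\delta=N^{-3}$.

Group the samples by $O_x$ and by the class of this pair. If $x$ and $x'$ belong to one group, then $\mathcal Y_x=\mathcal Y_{x'}$. At each sample point $x_i$,
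$$\max\{1,|\ell_x-1|\}\le\max\{1,\ell_x\}\le\min\{\Gamma,\,M\ell_x\}.$$
Since $\delta M=1/N$, Lemma 6.3 yields $\ell_{x'}(x_i)\le(1+1/N)\,\ell_x(x_i)$.

*Step 5: change of measure.* In each group choose a sample $x^*$ with the largest value $v_{x^*}$. By Steps 3 and 4, every $x$ in the group satisfies
$$\mathbb S_{x^*}^N(x)\ge\frac{\mathbb U^N(x)}{(1+1/N)^{2N}\prod_i\ell_x(x_i)}\ge e^{-2-rN}\,\mathbb U^N(x).$$
The seed has the same law under both distributions. By (6.3),
$$\mathbb U^N\big(x\text{ is in the group and }T_\theta(x)<v_x\big)\le e^{2+rN}\,\mathbb S_{x^*}^N\big(T_\theta<v_{x^*}\big)\le e^{2+rN}\beta.$$

*Step 6: counting the groups.* Put $Z=k(r+2)N\ge6$. We have
$$\log(k\Gamma/\delta)=\log k+rN+(2N+1)\log N\le(r+k)N^2-1,\qquad\log(1+\delta/k)\ge\frac1{2kN^3}.$$
Hence $G+1\le2k(r+k)N^5\le k^2(r+2)N^5$, and so $Mk(G+1)+1\le Z^7$. Also $3M+1\le Z^2$ and $2e^2\le Z^2$. The number of groups, multiplied by $2e^2$, is therefore at most
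$$Z^{2+2(d+1)+2(d+2)+7(2d+2)}=Z^{18d+22}\le C_N'.$$
Summing the bound of Step 5 over the groups completes the proof. ∎

**Proof of Theorem 4.3.** Let $\Xi=\{0,\dots,d\}$ and $a=1/(d+1)$. Take $\psi_j=\mathbf 1_{\{j\}}$ for $j=1,\dots,d$, $E=[0,a]^d$ and $L=\mathbf 1_{\{\xi\ne0\}}$. The test risk never exceeds $\bar v=da$, and the uniform distribution $\mathbb U$ attains this value.

Fix a possible empirical distribution $\mathbb P'$ with $\mathbb P'(j)\le a$ for all $j\ge1$. For $0<\eta<a$, consider the rule that reports $\bar v-\eta$ if $\widehat{\mathbb P}_N=\mathbb P'$ and $\bar v$ otherwise. It can fail only under distributions $\mathbb P$ with test risk above $\bar v-\eta$. These satisfy $\mathbb P^f(0)<a+\eta$ and $\mathbb P^f(j)>a-\eta$ for $j\ge1$.

Moving mass from $j$ to $0$ preserves membership in $\Pi$. The optimality of $\mathbb P^f$ thus implies $\mathbb P^f(j)/\mathbb P(j)\le\mathbb P^f(0)/\mathbb P(0)$, and hence $\mathbb P(j)\ge\frac{a-\eta}{a+\eta}\mathbb P(0)$. By compactness, as $\eta\downarrow0$ the rule has level
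$$\max\{\mathbb P^N(\widehat{\mathbb P}_N=\mathbb P'):\ \mathbb P(j)\ge\mathbb P(0)\ \forall j\}+o(1).$$
This maximum is attained at $\mathbb U$, because every feasible $\mathbb P$ satisfies
$$\prod_j\mathbb P(j)^{\mathbb P'(j)}\le\sum_j\mathbb P'(j)\mathbb P(j)=a+\sum_{j\ge1}(\mathbb P'(j)-a)(\mathbb P(j)-\mathbb P(0))\le a.$$

Apply the hypothesis on $J_N$ to this rule, with sampling distribution $\mathbb P'$, and let $\eta\downarrow0$. On $\{\widehat{\mathbb P}_N=\mathbb P'\}$, the likelihood ratio of $\mathbb P'^N$ to $\mathbb U^N$ equals $e^{N\mathsf D(\mathbb P'\|\mathbb U)}$. We obtain
$$\mathbb U^N\big(J_N\ge\bar v\ \big|\ \widehat{\mathbb P}_N=\mathbb P'\big)\le C'e^{N(r-\mathsf D(\mathbb P'\|\mathbb U))}.$$
The right-hand side is at most $\frac12$ if $\mathsf D(\mathbb P'\|\mathbb U)\ge s:=r+\frac1N\log(2C')$. Therefore
$$Ce^{-rN}\ge\mathbb U^N(J_N<\bar v)\ge\tfrac12\,\mathbb U^N\big(\widehat{\mathbb P}_N\in\Pi,\ \mathsf D(\widehat{\mathbb P}_N\|\mathbb U)\ge s\big).$$

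We may assume that $C'\le N^{d/2}$, so that $s\to r$ uniformly in $C'$. Since $0<r<\log(d+1)$, there is $t\in(0,a)$ with $\mathsf D((1-dt,t,\dots,t)\|\mathbb U)=r$. Use $(\mathbb P'(1),\dots,\mathbb P'(d))$ as coordinates. On a small neighborhood of $(t,\dots,t)$ in $(0,a)^d$, the derivative of $\mathsf D(\cdot\|\mathbb U)$ in the first coordinate lies between two negative constants.

Below, $c_1,c_2,c_3>0$ depend only on $d$ and $r$. There are at least $c_1N^{d-1}$ lattice choices of the last $d-1$ coordinates in a smaller neighborhood. For each of them, some lattice value of the first coordinate gives $s\le\mathsf D(\mathbb P'\|\mathbb U)\le s+c_2/N$. By Stirling's formula, each such $\mathbb P'$ has $\mathbb U^N$-probability at least $c_3N^{-d/2}e^{-sN}$. As $e^{-sN}=e^{-rN}/(2C')$, we conclude that $CC'\ge\frac14c_1c_3N^{d/2-1}$. ∎

**Proof of Corollary 4.1.** The level follows from Theorem 4.1. We next show that, if $\mathbb P_N'\to\mathbb P$ weakly, $\kappa(\mathbb P)>0$ and $s_N\to s\ge0$, then
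$$\limsup_{N\to\infty}R^\circ_{s_N}(\theta,\mathbb P'_N)\le R^\circ_s(\theta,\mathbb P)\qquad\forall\,\theta\in\Theta.\tag{6.5}$$
Take near-maximizers $\mathbb S_N$ in (3.1). Along a subsequence that attains the upper limit, we may assume that $\mathbb S_N\to\mathbb S$. Joint lower semicontinuity of the relative entropy gives $\mathsf D(\mathbb P\|\mathbb S)\le s$. By Lemma 6.4, $\kappa(\mathbb S)>0$ and $\mathbb S_N^f\to\mathbb S^f$. This proves (6.5). The first inequality of the corollary follows, since $\widehat{\mathbb P}_N\to\mathbb P$ almost surely and $r_N\to r$.

For the second inequality, fix $\varepsilon>0$ and a finite $\varepsilon$-net. For each net point $\theta$ there is $\mathbb S_\theta\in\mathcal P_f$ with
$$\mathsf D(\mathbb P\|\mathbb S_\theta)<r\qquad\text{and}\qquad R(\theta,\mathbb S_\theta^f)>J_r(\mathbb P)-\varepsilon.$$
To obtain it, mix a near-maximizer in (3.1) with a small multiple of $\mathbb P$ and use Lemma 6.4. Choose $s<r$ larger than all these relative entropies. Let $\mathcal G_{N,\theta}$ be the event that $\widehat\theta_N$ is within $\varepsilon$ of $\theta$ and that
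$$\widehat J_N<J_r(\mathbb P)-2\varepsilon,\qquad\sum_{i=1}^N\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb S_\theta}(\xi_i)\le sN.$$
On this event, $R(\widehat\theta_N,\mathbb S_\theta^f)>\widehat J_N$. Admissibility gives
$$\mathbb P^N(\mathcal G_{N,\theta})\le e^{sN}\,\mathbb S_\theta^N(\mathcal G_{N,\theta})\le e^{-(r-s)N+o(N)}.$$
By the Borel–Cantelli lemma, only finitely many of these events occur. By the strong law, the likelihood condition holds eventually for all net points. Hence $\widehat J_N\ge J_r(\mathbb P)-2\varepsilon$ eventually, almost surely. Let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 4.1.** Let $\Pi_m$ be the set of distributions with feature mean $m$, and let $\Xi'=\Xi\setminus\arg\max z^\top\psi$. Since $\Xi'$ is dense, $\operatorname{conv}\psi(\Xi')$ contains a ball around $m$. Any distribution with feature mean close to $m$ can thus be moved into $\Pi_m$ by mixing in a small finitely supported measure on $\Xi'$.

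It follows that two families are weakly dense in $\Pi_m$: the distributions with full support, and those with finite support in $\Xi'$. By the continuity of $\widehat R$, we may assume that $\mathbb Q$ has full support.

For $t>0$ let $\mathbb P_t\propto e^{tz^\top\psi}\mathbb Q$. Lemma 6.4 gives $\mathbb P_t^f=\mathbb Q$. Also $\kappa(\mathbb P_t)>0$, because the open set $\{u^\top\psi<u^\top m\}$ is nonempty for every $u\ne0$. Under $\mathbb P_t$ we therefore have $\widehat J_N\to\min_\theta\widehat R(\theta,\mathbb Q)$ almost surely. Corollary 4.1 yields
$$\min_\theta\widehat R(\theta,\mathbb Q)\ge J_r(\mathbb P_t)=R^\circ_r(\theta_t,\mathbb P_t)$$
for some $\theta_t\in\Theta$. Pass to a sequence $t\to\infty$ along which $\theta_t\to\bar\theta$.

Let $\mathbb Q'\in\Pi_m$ have finite support in $\Xi'$. For $\eta\in(0,1)$ put $\mathbb Q_\eta=(1-\eta)\mathbb Q'+\eta\mathbb Q$ and $\mathbb S_t\propto e^{tz^\top\psi}\mathbb Q_\eta$. Then $\mathbb S_t^f=\mathbb Q_\eta$ and
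$$\mathsf D(\mathbb P_t\|\mathbb S_t)\le\log\left(1+\frac{(1-\eta)\,\mathbb E_{\mathbb Q'}[e^{tz^\top\psi}]}{\eta\,\mathbb E_{\mathbb Q}[e^{tz^\top\psi}]}\right).$$
The right-hand side tends to zero, because $\mathbb Q$ charges the nonempty open set on which $z^\top\psi$ exceeds its maximum over the support of $\mathbb Q'$. Hence $\min_\theta\widehat R(\theta,\mathbb Q)\ge R(\bar\theta,\mathbb Q_\eta)$. Let $\eta\downarrow0$ and take the supremum over $\mathbb Q'$. ∎

### 6.3 Proofs of Section 5

**Proof of Proposition 5.1.** For $\mathbb S\propto e^{z^\top\psi}\mathbb Q$ we have
$$\mathsf D(\mathbb P'\|\mathbb S)=\mathsf D(\mathbb P'\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\big[e^{z^\top(\psi-\bar\psi)}\big].$$
Together with the first assertion of Lemma 6.4, this shows that $R_{r,z}\le R^\circ_r$ for all $r$ and $z$.

Conversely, suppose that $\mathsf D(\mathbb P'\|\mathbb S)\le r$. Then $\kappa(\mathbb S)>0$, and $\mathbb S^f$ is feasible for $R_{r,z}$ with the vector $z$ given by Lemma 6.4. The function $\varphi=(\sigma_E(z)-z^\top\psi)_+$ satisfies $\mathbb E_{\mathbb S}[e^\varphi]\le2$. By the Donsker–Varadhan inequality,
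$$\kappa(\mathbb P')\|z\|_\infty\le\mathbb E_{\mathbb P'}[\varphi]\le\mathsf D(\mathbb P'\|\mathbb S)+\log\mathbb E_{\mathbb S}[e^\varphi]\le r+\log2.$$
This proves the representation.

If $E$ is a box, round each coordinate of $z$ toward zero to a multiple of $h$. Each coordinate keeps its sign or becomes zero, so the equation $z^\top\mathbb E_{\mathbb Q}[\psi]=\sigma_E(z)$ is preserved. The exponential moment changes by a factor of at most $e^{h\Delta}$. This gives the lower bound on the grid maximum. The upper bound follows from $R_{r+h\Delta,z}\le R^\circ_{r+h\Delta}$. ∎
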